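# Acceleration under Constant Relative Gradient Error: Multilevel Methods, Similarity and Byzantine Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-robust distributed optimization reduces to optimization with a gradient oracle whose squared error is at most $\zeta^2+\alpha\|\nabla h\|^2$. For condition number $\kappa$, the best known methods need order $\sqrt\kappa+\alpha\kappa$ oracle calls to halve the optimization error. They are fully accelerated only for $\alpha\lesssim\kappa^{-1/2}$, and they scale like gradient descent when $\alpha$ is constant. We show that the term $\alpha\kappa$ is not necessary.

Our main result is a multilevel method with complexity $\kappa^{1/2+O(1/\log(1/\alpha))}$ and optimal asymptotic error $O(\zeta^2/\mu)$. It keeps the $O(\sqrt\kappa)$ rate for $\alpha\le\kappa^{-s}$, for any fixed $s>0$. Together with a recent lower bound, it shows that linear-span methods can reach $\kappa^{1/2+o(1)}$ if and only if $\alpha\to0$. The result extends to optimization under similarity, with no smoothness condition on the objective. We also give a fractional momentum method whose complexity is polynomially smaller than $\kappa$ for every $\alpha<1$. On quadratics it approaches the optimal exponent $\pi/(2\pi-2\arcsin\sqrt\alpha)$. In the Byzantine setting, these results give near-optimal acceleration at a constant fraction of the breakdown point.

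## 1 Introduction

A server that trains a model with untrusted clients cannot simply average their gradients, and uses a robust aggregation rule instead. The aggregate is biased, and the bias grows with the heterogeneity of the honest clients. Each aggregation also costs a communication round. One therefore wants methods that are both fast and tolerant of bias.

Gaucher, Dieuleveut and Hendrikx [GDH26] expressed this problem through a gradient oracle with an absolute error $\zeta^2$ and a relative error $\alpha$. Their extra-gradient method has complexity $\sqrt\kappa+\alpha\kappa$ and optimal asymptotic error. The later bounds of [VTG26, TPKO26] have the same dependence on $\kappa$. All three suggest that acceleration must be paid for by tolerating polynomially fewer adversaries.

The known lower bound is much smaller. Vasin and Gasnikov [VG26] proved that order $\kappa^{\pi/(2\pi-2\arcsin\sqrt\alpha)}$ calls are necessary, and left its sharpness open, even for quadratics. For a small constant $\alpha$, the optimal exponent of $\kappa$ could thus be anywhere between about $1/2$ and $1$.

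### Contributions and outline

Section 2 recalls the setting and the known bounds. We then give two deterministic algorithms.

**Acceleration for every $\alpha<1$.** Section 3 studies a momentum method of fractional order. Write $\theta=\arcsin\sqrt\alpha$. The method achieves any exponent above $2\pi/(3\pi-2\theta)$, which is less than $1$. On quadratics it achieves any exponent above $\pi/(2\pi-2\theta)$, so the exponent of [VG26] is sharp for that class.

**Near-optimal acceleration.** Section 4 contains our main result, Theorem 4.1. It replaces $\sqrt\kappa+\alpha\kappa$ by $\kappa^{1/2+O(1/\log(1/\alpha))}$. Under $\Delta$-similarity, it also replaces the condition $\alpha\lesssim\Delta^2/L^2$ of [GDH26] by an absolute constant.

**Byzantine robustness.** Section 4.3 derives the resulting communication bounds.

The convergence proofs are in Appendices A and B. Appendix C states what remains open.

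**Notations.** Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. The objective $h:\mathbb R^d\to\mathbb R$ is always differentiable and $\mu$-strongly convex, with minimizer $x^*$ and minimum $h^*$. When $h$ is $L$-smooth, $\kappa=L/\mu$.

## 2 Setting and Known Bounds

### 2.1 Distributed Optimization with Byzantine Clients

Among $n$ clients, $f$ may send arbitrary messages. The others form a set $\mathcal H$, and the goal is to minimize $h=|\mathcal H|^{-1}\sum_{i\in\mathcal H}\mathcal L_i$.

**Assumption 2.1 ($(G,B)$-heterogeneity).** For all $x$,
$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(x)-\nabla h(x)\|^2\le G^2+B^2\|\nabla h(x)\|^2 .$$

Under this assumption no guarantee is possible when $B^2\frac f{n-2f}>1$. Below this breakdown point, an error of order $\frac f{n-2f}\frac{G^2}\mu$ is unavoidable [AGG+23].

### 2.2 Inexact Oracles

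**Definition 2.2.** A *$(\zeta^2,\alpha)$-inexact oracle* answers a query $x$ with a vector $\tilde\nabla h(x)$ such that
$$\|\tilde\nabla h(x)-\nabla h(x)\|^2\le\zeta^2+\alpha\|\nabla h(x)\|^2 .$$
The error may depend adversarially on the whole history.

An aggregation rule is *$(f,\nu)$-robust* [AFG+23] if, for any $n-f$ of its inputs, the squared distance from its output to their mean is at most $\nu$ times their empirical variance. Rules with $\nu=O(f/(n-2f))$ exist, for instance when $f\le n/4$. Applying this definition to the honest gradients gives the following reduction.

**Lemma 2.3 ([GDH26]).** Under Assumption 2.1, one communication round with an $(f,\nu)$-robust rule implements a $(\nu G^2,\nu B^2)$-inexact oracle.

The server may also know a proxy $q$ of $h$, which it can use without communicating.

**Assumption 2.4 (Similarity).** The function $p=h-q$ is $\Delta$-smooth, with $\Delta\ge\mu$. We write $\kappa_\Delta=\Delta/\mu$.

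The standard setting is the case $q=0$, $\Delta=L$.

### 2.3 Previous Upper and Lower Bounds

**Upper bounds.** Gradient descent converges for all $\alpha<1$, with complexity linear in $\kappa$ [AS20]. Early accelerated guarantees required $\alpha\lesssim1/\kappa$ [Gan22, KAG+25]. The main theorem of [GDH26] reaches error $O(\varepsilon+\zeta^2/\mu)$ in
$$O\big((\sqrt{\kappa_\Delta}+\alpha\kappa_\Delta)\log(1/\varepsilon)\big)\ \text{ calls, provided }\ \alpha<\min\{\Delta^2/(4L^2),\,1/16\}.\tag{1}$$
For $q=0$, the order $\sqrt\kappa+\alpha\kappa$ is also obtained in [VTG26] for $\alpha\le1/9$. It is extended to all $\alpha<1$ in [TPKO26], for $\zeta=0$ and with factors depending on $1-\sqrt\alpha$. These two papers and [VG26] write $\alpha$ for our $\sqrt\alpha$.

**Lower bound.** A *linear-span method* keeps its iterates in $x_0$ plus the span of the previous oracle answers.

**Theorem 2.5 ([VG26, Theorem 4.1]).** Let $0<\alpha<1$, $0<\mu<L$ and $N\ge1$. Set $\gamma=\pi/(2\pi-2\theta)$ and $\hat\kappa=\kappa(1+\sqrt\alpha)/(1-\sqrt\alpha)$. There are a $\mu$-strongly convex $L$-smooth quadratic, a $(0,\alpha)$-inexact oracle and a point $x_0\neq x^*$ such that every linear-span method satisfies
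$$\|x_N-x^*\|\ge\Big(\frac{\hat\kappa^\gamma-1}{\hat\kappa^\gamma+1}\Big)^N\|x_0-x^*\| .$$

| Work | Complexity | Relative error | Tolerated $f/n$ |
|---|---|---|---|
| Gradient descent | $\kappa$ | fixed $\alpha<1$ | $\kappa^{-1}$ |
| [GDH26, VTG26, TPKO26] | $\kappa$ | fixed $\alpha>0$ | $\kappa^{-1}$ |
| [GDH26, VTG26, TPKO26] | $\sqrt\kappa$ | $\alpha\lesssim\kappa^{-1/2}$ | $\kappa^{-3/2}$ |
| **Theorem 3.1** | $\kappa^{2\pi/(3\pi-2\theta)+s}$ | fixed $\alpha<1$ | $\kappa^{-1}$ |
| **Theorem 3.1**, quadratics | $\kappa^{\pi/(2\pi-2\theta)+s}$ | fixed $\alpha<1$ | $\kappa^{-1}$ |
| **Corollary 4.2(i)** | $\sqrt\kappa$ | $\alpha\lesssim\kappa^{-s}$ | $\kappa^{-1-s}$ |
| **Corollary 4.2(ii)** | $\kappa^{1/2+s}$ | small constant | $\kappa^{-1}$ |
| Lower bound [VG26] | $\kappa^{\pi/(2\pi-2\theta)}$ | fixed $\alpha<1$ | |

*Table 1. Oracle complexity for $q=0$, without the factor $\log(1/\varepsilon)$. Here $s>0$ is arbitrary, and constants may depend on $s$ and on a fixed $\alpha$. As in [GDH26], the last column takes $B^2$ of order $\kappa$.*

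## 3 Momentum of Fractional Order

### 3.1 Method

A relative error can rotate the gradient by an angle $\theta$. Viewed as a feedback loop, an algorithm should therefore keep a phase margin larger than $\theta$ at every curvature between $\mu$ and $L$. An integrator of fractional order $\beta$ has the constant margin $\pi-\beta\pi/2$, an idea that goes back to Bode [Bod45]. We use a damped, discrete version of it. Define $a_j$ by $(1-z)^\beta=\sum_{j\ge0}a_jz^j$.

> **Algorithm 1 (Fractional momentum).** Parameters: $\beta\in(1,2)$, $\sigma\in(0,1)$, $\eta>0$. Set $x_k=x_0$ for $k<0$, and iterate
> $$x_{k+1}=(1-\sigma)^\beta x_k-\sum_{j\ge1}a_j\sigma^jx_{k+1-j}-\eta\tilde\nabla h(x_k).$$
> Output $\hat x_N=\sum_{k=0}^N\sigma^{-k}x_k\big/\sum_{k=0}^N\sigma^{-k}$.

The coefficients of the iterates sum to one. The recursion is therefore a finite sum in the variables $x_k-x_0$, and it is a linear-span method. The limits $\beta=1$ and $\beta=2$ are gradient descent and the heavy-ball method.

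### 3.2 Convergence Results

**Theorem 3.1.** Let $h$ be $L$-smooth, and let the oracle be $(\zeta^2,\alpha)$-inexact with $\alpha<1$. Assume one of the following:

1. $1<\beta<\frac32-\frac\theta\pi$;
2. $h$ is quadratic and $1<\beta<2-\frac{2\theta}\pi$.

There are $t\in(0,1)$ and $C>0$, depending only on $(\alpha,\beta)$, such that Algorithm 1 with $\eta=t^4/L$ and $\sigma=1-(t^8/\kappa)^{1/\beta}$ satisfies, for all $N$,
$$h(\hat x_N)-h^*\le C\Big(\kappa^2\sigma^N\,(h(x_0)-h^*)+\frac{\zeta^2}\mu\Big).$$

The complexity is thus $O(\kappa^{1/\beta}\log(\kappa/\varepsilon))$. For example, let the error be as large as half the gradient norm, so that $\alpha=1/4$. Previous bounds are linear in $\kappa$. Theorem 3.1 gives any exponent above $3/4$, and any exponent above the optimal $3/5$ on quadratics.

The proof is in Appendix A. It follows the frequency-domain approach to inexact methods [LRP16, Gan22]. Convexity enters through a noncausal Zames–Falb inequality [ZF68] with exponential weights, as in [Fre18]. Our multiplier is, up to sign, the adjoint of the algorithm's own fractional difference operator.

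## 4 A Multilevel Accelerated Method

On general functions, Theorem 3.1 does not go below the exponent $2/3$. To approach $1/2$, we nest many short accelerated runs.

### 4.1 General Algorithm

**Theorem 4.1.** There are absolute constants $\alpha_0,C>0$ with the following property. Let Assumption 2.4 hold, and let the oracle be $(\zeta^2,\alpha)$-inexact with $0<\alpha\le\alpha_0$. Set
$$R=h(x_0)-h^*+\frac{\alpha\|\nabla h(x_0)\|^2}{\mu\kappa_\Delta^2}.$$
For any $0<\varepsilon\le R$, Algorithm 3 below finds $x$ with $h(x)-h^*\le\varepsilon+320\,\zeta^2/\mu$ using at most
$$C\,\kappa_\Delta^{\frac12+\frac C{\log(1/\alpha)}}\,\log\frac{3R}\varepsilon$$
oracle calls.

Unlike (1), the theorem involves no smoothness constant of $h$. The algorithm does not need to know $\zeta$. The proof is in Appendix B.

**Structure.** A routine $\mathrm{Prox}_j(y,a;\varpi)$ approximately minimizes $h+\|\cdot-y\|^2/(2\Lambda_j)$. The vector $a$ is a guess of $\nabla h$ at the solution, and $\varpi$ is a rough estimate of $\nabla p(x^*)$. The routine returns a *sample*: a finite family of oracle calls, with positive weights summing to one. Only three weighted means of the sample need to be stored:
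$$\bar x=\mathbb E[x],\qquad r=\mathbb E[\tilde\nabla h(x)],\qquad \varpi^+=\mathbb E[\tilde\nabla h(x)-\nabla q(x)].$$
Here $\mathbb E$ denotes a finite weighted average. Nothing is random.

**Parameters.** Let $M$ be the absolute integer constant fixed in Lemma B.3, and set $c=M^{-1/2}$ and $\alpha_0=M^{-16}$. Define
$$m=\max\big\{M^4,\lfloor\min(\kappa_\Delta,1/\alpha)^{1/4}\rfloor\big\},\qquad T=2+\lceil\log_m\kappa_\Delta\rceil,$$
$$\Lambda_j=(1+m^2)^j\min\Big\{\frac c{26\Delta},\frac{12}{\mu m^4}\Big\},\qquad \tau_j=\sqrt{\mu\Lambda_j/12}.$$
Let $J\ge0$ be the largest index with $\tau_J\le m^{-2}$, and let $\tau=\tau_J$.

With $N=Mm$ and $i_k=N+m+M-k$, the momenta and weights are
$$(\xi_k,\omega_k)=\begin{cases}\Big(\dfrac{k-1}{k+2},\ \dfrac{(k+2)^2}{m^2(N+1)^2}\Big),&0\le k<N,\\[3mm]\Big(\dfrac{i_k}{i_k+3},\ \dfrac1{i_k(i_k+1)}\Big),&N\le k<N+m,\end{cases}$$
except that $\xi_N=0$. Finally, $w_k=\omega_k/\sum_l\omega_l$.

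> **Algorithm 2 ($\mathrm{Prox}_j(y,a;\varpi)$).**
>
> *Level $j=0$.* Set $x^0=y-\Lambda_0a$ and $\varpi^0=\varpi$. For $t=1,\dots,T$, compute
> $$x^t\approx\arg\min_u\ q(u)+\langle\varpi^{t-1},u\rangle+\tfrac{m^2\Delta}2\|u-x^0\|^2,\qquad \varpi^t=\tilde\nabla h(x^t)-\nabla q(x^t).$$
> Then compute $x\approx\arg\min_u\ q(u)+\langle\varpi^T,u\rangle+\frac1{2\Lambda_0}\|u-y\|^2$. Query the oracle at $x$, and return this single call with weight one.
>
> *Level $j\ge1$.* Set $\lambda=1/(m^2\Lambda_{j-1})$ and $u_{-1}=u_0=y-a/\lambda$. For $k=0,\dots,N+m-1$:
> 1. set $y_k=u_k+\xi_k(u_k-u_{k-1})$ and $a_k=\lambda(y-y_k)$;
> 2. run $\mathrm{Prox}_{j-1}(y_k,a_k;\varpi)$, and let $r_k$ be its mean answer;
> 3. set $v_k=r_k-a_k$ and $u_{k+1}=y_k-\frac{\Lambda_{j-1}}8v_k$.
>
> Return the union of these samples, with the weights of the $k$-th multiplied by $w_k$.

The sign $\approx$ allows any point $u$ at which the gradient of the subproblem has norm at most $\Delta\|u-x^0\|$. These subproblems are strongly convex and use no oracle calls.

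> **Algorithm 3 (Multilevel extra-gradient).** Set $z_0=x_0$ and $\varpi_0=\tilde\nabla h(x_0)-\nabla q(x_0)$. For $k=0,1,\dots$, run $\mathrm{Prox}_J(\tau z_k+(1-\tau)x_k,\,0;\,\varpi_k)$ and set
> $$x_{k+1}=\bar x,\qquad z_{k+1}=(1-\tau)z_k+\tau\bar x-\frac\tau\mu r,\qquad\varpi_{k+1}=\varpi^+ .$$

**Why errors do not accumulate.** Each level solves a problem of condition number about $m^2$ in $O(m)$ steps. It loses a constant factor in running time, and there are $O(\log\kappa_\Delta/\log m)$ levels. This gives the exponent in Theorem 4.1.

The difficulty is that the *error* must not grow with the depth, since otherwise $\alpha$ would have to vanish as $\kappa_\Delta$ grows. We treat the mean error of a run as a linear perturbation of $h$, which that run need not correct. Each level then pays only for the variance of the mean errors of its sub-runs. By the law of total variance, these payments add up to the variance of the errors in the whole sample, at any depth.

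**Related constructions.** Algorithm 3 is the extra-gradient loop of [MS13, KBB+22], also used in [GDH26]. Accelerating on an approximately evaluated Moreau envelope is the principle of Catalyst [LMH15], and a recursion over curvature scales appears in [KMS+22]. Each level runs Nesterov's method followed by a gradient-norm phase. This combination comes from work on OGM-G and FISTA-G [KF21, NGGD21, LPR21], and our second phase is a variant of FISTA-G. The new ingredient is the variance invariant of Lemma B.3.

### 4.2 The Standard Setting

Take $q=0$ and $\Delta=L$. The subproblems then have explicit solutions, Algorithm 3 is a linear-span method, and $R\le3(h(x_0)-h^*)$.

**Corollary 4.2.** Let $h$ be $L$-smooth, $\alpha\le\alpha_0$ and $s>0$. Algorithm 3 reaches error $\varepsilon+320\zeta^2/\mu$ within

- (i) $Ce^{C/s}\sqrt\kappa\,\log(3R/\varepsilon)$ calls if $\alpha\le\kappa^{-s}$;
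- (ii) $C\kappa^{1/2+s}\log(3R/\varepsilon)$ calls if $\alpha\le e^{-C/s}$.

Let $\gamma^*(\alpha)$ be the infimum of the exponents $\gamma$ for which some linear-span method, given any $(0,\alpha)$-inexact oracle, reduces $h-h^*$ by any factor $\varepsilon$ in $O(\kappa^\gamma\log(2/\varepsilon))$ calls. Theorems 2.5, 3.1 and 4.1 combine as follows.

**Corollary 4.3.** For an absolute constant $C$ and all $0<\alpha<1$,
$$\frac\pi{2\pi-2\theta}\le\gamma^*(\alpha)\le\min\Big\{\frac{2\pi}{3\pi-2\theta},\ \frac12+\frac C{\log(1/\alpha)}\Big\}<1 .$$
On quadratics the first inequality is an equality. If $\alpha$ depends on $\kappa$, linear-span methods can reach complexity $\kappa^{1/2+o(1)}$ if and only if $\alpha\to0$.

For $\alpha>\alpha_0$, the second term of the minimum is made larger than $1$ by increasing $C$.

### 4.3 Consequences for Byzantine Robustness

Lemma 2.3 turns oracle calls into communication rounds.

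**Corollary 4.4.** Let Assumption 2.1 hold, let the aggregation rule be $(f,\nu)$-robust, and fix $s>0$. The server can reach error $\varepsilon+O(\nu G^2/\mu)$ in

- (i) $O(\sqrt{\kappa_\Delta}\log(1/\varepsilon))$ rounds, under Assumption 2.4, if $\nu B^2\le\min\{\alpha_0,\kappa_\Delta^{-s}\}$;
- (ii) $O(\kappa_\Delta^{1/2+s}\log(1/\varepsilon))$ rounds, under Assumption 2.4, if $\nu B^2\le\min\{\alpha_0,e^{-C/s}\}$;
- (iii) $O(\kappa^{2\pi/(3\pi-2\theta)+s}\log(1/\varepsilon))$ rounds, if $h$ is $L$-smooth and $\nu B^2\le\sin^2\theta$ for a fixed $\theta<\pi/2$.

With $\nu=O(f/(n-2f))$, the error has the optimal order. The conditions in (ii) and (iii) then match the breakdown condition $B^2\frac f{n-2f}\le1$ up to a factor that does not depend on any condition number.

## 5 Conclusion

A constant relative error raises the exponent of the condition number above $1/2$, but never to $1$. The increase vanishes as $\alpha\to0$, and on quadratics we determined it exactly. Near-optimal acceleration in Byzantine-robust optimization therefore costs only a constant factor in the tolerated fraction of adversaries, with or without similarity.

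## A Convergence of Fractional Momentum (Algorithm 1)

### A.1 Preliminaries

Set $\delta_\beta=\cos((\beta-1)\pi)$ in case 1 and $\delta_\beta=\sin(\beta\pi/2)$ in case 2. The hypothesis on $\beta$ gives $\delta_\beta>\sqrt\alpha$. Throughout, $t$ is sufficiently small in terms of $(\alpha,\beta)$, and the constants in $O(t)$ depend only on $\beta$.

Translate so that $x^*=0$ and $h^*=0$, and multiply $h$ and the oracle by $\eta$. We may then assume
$$\eta=1,\qquad L=t^4,\qquad b:=(1-\sigma)^\beta=t^4\mu .$$
Let $\rho=\sqrt\sigma\ge1/2$. Since $1<\beta<2$, we have $a_0=1$, $a_j\ge0$ for $j\ne1$, and $\sum_ja_j=\sum_jja_j=0$. Both series converge absolutely.

On $\ell^2=\ell^2(\mathbb Z;\mathbb R^d)$, define
$$(AX)_k=\sum_{j\ge0}a_j\rho^{j+1}X_{k+1-j}.$$
Its Fourier symbol is $\hat A(\omega)=\rho e^{i\omega}(1-\rho e^{-i\omega})^\beta$. With $s(\omega)=|1-\rho e^{-i\omega}|\le2$, we have $s^2\le4|\hat A|$. Split $[-\pi,\pi]$ into three symmetric bands.

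- **High band:** $|\omega|\ge t$. Here $s\ge t/4$, so $|\hat A|\ge t^2/64\ge2L$.
- **Low band:** $|\omega|<t$ and $|\hat A|\le t\mu$.
- **Middle band:** all other frequencies.

On the middle band $s^\beta>t\mu$, so $1-\rho\le(t^4\mu)^{1/\beta}\le ts$. Also $\rho(1-\cos\omega)\le t\rho|\sin\omega|\le ts$. Hence $0\le\operatorname{Re}(1-\rho e^{-i\omega})\le2ts$, and
$$\arg\hat A(\omega)=\pm\beta\pi/2+O(t)\quad\text{on the middle band.}\tag{2}$$
The subscripts lo, mid and hi denote the orthogonal projections onto the three bands.

### A.2 A Gain Inequality

**Lemma A.1.** For $X\in\ell^2$, let $Y_k=\rho^{-k}\nabla h(\rho^kX_k)$. Then
$$\|AX-bX+Y\|\ge(\delta_\beta-O(t))\|Y\| .$$

*Proof.* We have $\mu\|X_k\|\le\|Y_k\|\le L\|X_k\|$. Thus $\|bX\|\le t^4\|Y\|$, and it suffices to bound $W=AX+Y$ from below.

*Case 2.* Diagonalize the Hessian and fix an eigenvalue $l\in[\mu,L]$. The quantity $|\hat A+l|$ is at least $l$ on the high band and at least $(1-t)l$ on the low band. By (2), it is at least $(\sin(\beta\pi/2)-O(t))l$ on the middle band. Parseval's identity concludes.

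*Case 1.* We may assume $\|W\|\le\|Y\|$. Put $V=-AX=Y-W$ and $V'=A^*X$. Then $\|V\|\le2\|Y\|$, and $V$ and $V'$ have equal norms on each band. On the low band,
$$\|V_{\rm lo}\|\le t\mu\|X\|\le t\|Y\|.\tag{3}$$

Write $x_k=\rho^kX_k$, $g_k=\nabla h(x_k)$ and $h_k=h(x_k)$. Multiply the cocoercivity inequality $\|g_k-g_{k-1}\|^2\le L\langle g_k-g_{k-1},x_k-x_{k-1}\rangle$ by $\sigma^{-k}$ and sum over $k$. The symbol of $X\mapsto(X_k-\rho^{-1}X_{k-1})_k$ has modulus $s/\rho$, so
$$\|s\hat Y\|^2\le L\|Y\|\,\|s^2\hat X\|\le4L\|Y\|\|V\|\le8t^4\|Y\|^2 .$$
Since $s\ge t/4$ on the high band,
$$\|Y_{\rm hi}\|=O(t)\|Y\|.\tag{4}$$

Next use $\sum_ja_j=0$, then convexity together with $a_j\ge0$ for $j\neq1$:
$$\begin{aligned}\langle Y,V'\rangle&=\sigma\sum_k\sigma^{-k}\sum_ja_j\langle g_k,x_{k-1+j}-x_k\rangle\\&\le\sigma\sum_k\sigma^{-k}\sum_ja_j(h_{k-1+j}-h_k)=b\sum_k\sigma^{-k}h_k\le\frac b{2\mu}\|Y\|^2 .\end{aligned}$$
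All these series converge absolutely, because $X\in\ell^2$ and $\sum_j|a_j|<\infty$. With (3) and (4), we obtain
$$\langle Y,V'_{\rm mid}\rangle\le O(t)\|Y\|^2.\tag{5}$$

In Fourier variables, $\hat V'=-(\overline{\hat A}/\hat A)\hat V$. So (2) gives $\langle V_{\rm mid},V'_{\rm mid}\rangle\ge(\delta_\beta-O(t))\|V_{\rm mid}\|^2$. It follows that
$$\|V_{\rm mid}-\delta_\beta V'_{\rm mid}\|\le\varsigma\|V_{\rm mid}\|,\qquad\text{where }\ \varsigma^2=1-\delta_\beta^2+O(t).$$
By (5), $\langle Y,V_{\rm mid}\rangle\le\varsigma\|Y\|\|V_{\rm mid}\|+O(t)\|Y\|^2$. Completing the square gives
$$\|Y-V_{\rm mid}\|^2\ge(1-\varsigma^2-O(t))\|Y\|^2=(\delta_\beta^2-O(t))\|Y\|^2 .$$
Finally, $Y-V_{\rm mid}=W_{\rm lo}+W_{\rm mid}+V_{\rm lo}+Y_{\rm hi}$, which has norm at most $\|W\|+O(t)\|Y\|$. ∎

Fix $t$ so small that Lemma A.1 holds with the constant $\delta'=(\delta_\beta+\sqrt\alpha)/2$, and that $\beta\pi/2+t<\pi$.

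To apply the lemma, we must know that the trajectory is in $\ell^2$. We use the homotopy argument of [MR97]. For an input $I$ supported on $k\ge-1$, the equation
$$AX-bX+Y=I\tag{6}$$
has a unique solution $X$ supported on $k\ge0$. Its term $X_{k+1}$ is determined by $I_{-1},\dots,I_k$.

**Lemma A.2.** If $I\in\ell^2$, then this solution is in $\ell^2$.

*Proof.* For $v\in[0,1]$ let $h^v=vh+(1-v)\frac\mu2\|\cdot\|^2$. Each $h^v$ satisfies the assumptions made on $h$. Call $v$ *stable* if the lemma holds for $h^v$.

For $v=0$, equation (6) reads
$$\Xi_{\mu-b}(z)\sum_kX_kz^k=\sum_kI_kz^{k+1},\qquad\text{where }\ \Xi_l(z)=\rho(1-\rho z)^\beta+lz.$$
The symbol $\hat A$ avoids $[-\mu,0]$. Indeed, $|\hat A|\ge2L$ on the high band, and elsewhere $\hat A\neq0$ and $|\arg\hat A|\le\beta\pi/2+t<\pi$. So for $0\le l\le\mu$, the function $\Xi_l$ has no zero on the unit circle. Since $\Xi_0$ has no zero in the closed unit disc, the argument principle shows that $\Xi_{\mu-b}$ has none either. Hence $0$ is stable.

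Now let $v$ be stable. Apply Lemma A.1 to truncated inputs and use causality. For any input and any $k$, this gives
$$\|X_{\le k}\|\le\|I_{\le k}\|/(\delta'\mu).$$
Let $|v'-v|\le\delta'\mu/(2L)$. A solution for $v'$ is a solution for $v$ with an extra input, whose $k$-th term has norm at most $\frac{\delta'\mu}2\|X_k\|$. Therefore $\|X_{\le k}\|\le\|I\|/(\delta'\mu)+\frac12\|X_{\le k}\|$ for all $k$, and $v'$ is stable. Finitely many such steps reach $v=1$. ∎

### A.3 Proof of Theorem 3.1

Fix $N$, and continue the run with exact gradients after step $N$. Let $e_k$ be the oracle errors. Set $X_k=\rho^{-k}x_k$ and $E_k=\rho^{-k}e_k$ for $k\ge0$, and set both to zero for $k<0$. Then (6) holds with $I=U-E$, where
$$U_{-1}=\rho x_0,\qquad U_k=-\rho^{-k}\sum_{j\ge k+2}a_j\sigma^j\,x_0\quad(k\ge0).$$
We have $\|U\|\le\big(1+\sum_{j\ge2}(j-1)a_j\big)\|x_0\|=2\|x_0\|$, and $E$ has finite support. By Lemma A.2, $X\in\ell^2$.

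Let $S=\sum_{k=0}^N\sigma^{-k}$. The oracle condition gives $\|E\|\le\zeta\sqrt S+\sqrt\alpha\|Y\|$, so Lemma A.1 yields
$$(\delta'-\sqrt\alpha)\|Y\|\le2\|x_0\|+\zeta\sqrt S .$$
By convexity, the bound $h\le\|\nabla h\|^2/(2\mu)$ and $S\ge\sigma^{-N}$,
$$h(\hat x_N)\le\frac{\|Y\|^2}{2\mu S}\le\frac{4\sigma^N\|x_0\|^2+\zeta^2}{\mu(\delta'-\sqrt\alpha)^2}.$$
Undoing the normalization replaces $\|x_0\|$ by $t^{-4}L\|x_0-x^*\|$. The theorem follows from $L^2\|x_0-x^*\|^2/\mu\le2\kappa^2(h(x_0)-h^*)$. ∎

## B Convergence of the Multilevel Method (Algorithms 2 and 3)

In this appendix $\kappa$ stands for $\kappa_\Delta$. We set $\delta=m^{-2}$, so that $\alpha\le\delta^2$ by the choice of $m$. Until $M$ is fixed in Lemma B.3, the letters $C,C_1,C_2$ denote absolute constants that depend on neither $M$ nor $m$.

### B.1 Samples

For a call at a point $x$ of a sample, write $g=\nabla h(x)$ and let $e$ be the oracle error. Bars denote weighted means, so $r=\bar g+\bar e$. Set
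$$\operatorname{Var}(g)=\mathbb E\|g-\bar g\|^2,\qquad\operatorname{Cov}(g,x)=\mathbb E\langle g-\bar g,x-\bar x\rangle .$$
Average the strong convexity inequalities at the points of the sample and apply Jensen's inequality. For all $u$,
$$h(u)\ge h(\bar x)+\langle\bar g,u-\bar x\rangle-\operatorname{Cov}(g,x)+\frac\mu2\|u-\bar x\|^2.\tag{7}$$
Taking $u=\bar x$ shows that $\operatorname{Cov}(g,x)\ge0$.

The *residual* and the *defect* of a sample returned by $\mathrm{Prox}_j(y,a;\varpi)$ are
$$o=r+\frac{\bar x-y}{\Lambda_j},\qquad D=\frac{\operatorname{Cov}(g,x)}{\Lambda_j}+\frac12\|o\|^2 .$$
We also write $\chi=\|\varpi-\nabla p(x^*)\|/\kappa$ and $Z=\zeta^2+\delta^2\chi^2$. These two numbers are the same in all recursive calls of one run.

### B.2 One Level

We first study the two-phase iteration with approximate subgradients. Let $\mathbb E_w$ denote the average over $k$ with weights $w_k$.

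**Lemma B.1.** Let $M\ge6$, $m\ge M^4$ and $\lambda=1/(8m^2)$. Let $\Phi$ be $\lambda$-strongly convex and $\frac14$-smooth, with minimizer $u^*$. Suppose that $u_{-1}=u_0$, $y_k=u_k+\xi_k(u_k-u_{k-1})$ and $u_{k+1}=y_k-v_k$, where
$$\Phi(u)\ge\Phi(y_k)+\langle v_k,u-y_k\rangle-\epsilon_k\quad\text{for all }u.\tag{8}$$
Set $Q=\lambda^2\|u_0-u^*\|^2/M+\mathbb E_w\epsilon_k$. Then
$$\mathbb E_w\|v_k\|^2\le C_1Q,\qquad\|\mathbb E_wv_k\|^2+\lambda^2\,\mathbb E_w\|y_k-u^*\|^2\le C_1Q/M .$$

*Proof.* The weights satisfy $\sum_{k<N}\omega_k\le M/m\le M^{-3}$ and $\sum_{k\ge N}\omega_k=\frac1{M+1}-\frac1{m+M+1}$. Their total $\Omega$ thus lies in $[\frac1{2M},\frac2M]$. Put
$$\mathcal E=\frac{\lambda^2\|u_0-u^*\|^2}{M^2}+\sum_k\omega_k\epsilon_k\le\frac{2Q}M .$$

Smoothness and (8) give $\|v_k-\nabla\Phi(y_k)\|^2\le\epsilon_k/2$. Hence $\Phi(u_{k+1})\le\Phi(y_k)-\frac34\|v_k\|^2+\epsilon_k$. Let $S_k=\frac14\|v_k\|^2-2\epsilon_k$. Using (8) again, for all $u$,
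$$\Phi(u_{k+1})-\Phi(u)+S_k\le\langle v_k,y_k-u\rangle-\tfrac12\|v_k\|^2=\tfrac12\|y_k-u\|^2-\tfrac12\|u_{k+1}-u\|^2.\tag{9}$$

*First phase ($k<N$).* Let $t_k=(k+2)/2$, $z_0=u_0$ and $z_{k+1}=z_k-t_kv_k$. By induction,
$$y_k=(1-t_k^{-1})u_k+t_k^{-1}z_k,\qquad u_{k+1}=(1-t_k^{-1})u_k+t_k^{-1}z_{k+1}.$$
Add (9) at $u=u_k$ with weight $t_k^2-t_k$ and at $u=u^*$ with weight $t_k$. Since $t_0=1$ and $t_k^2-t_k\le t_{k-1}^2$, the result telescopes to
$$t_k^2\big(\Phi(u_{k+1})-\Phi(u^*)\big)+\tfrac12\|z_{k+1}-u^*\|^2+\sum_{l\le k}t_l^2S_l\le\tfrac12\|u_0-u^*\|^2 .$$
Divide by $m^2t_{N-1}^2$, which turns $t_l^2$ into $\omega_l$. Each $y_k$ is a convex combination of $z_0,\dots,z_k$. We conclude that
$$\frac{\Phi(u_N)-\Phi(u^*)}{m^2}+\sum_{k<N}\omega_k\|v_k\|^2\le C\mathcal E,\qquad\max_{k<N}\lambda^2\|y_k-u^*\|^2\le CM^2\mathcal E.\tag{10}$$

*Second phase ($k\ge N$).* Let $d_N=0$ and $d_k=u_k-u_{k-1}$ for $k>N$. Fix $u$ and write $\phi_k=\Phi(u_k)-\Phi(u)$. Inequality (9), at $u_k$ and at $u$, reads
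$$\phi_{k+1}-\phi_k+S_k\le\tfrac12\xi_k^2\|d_k\|^2-\tfrac12\|d_{k+1}\|^2,$$
$$\phi_{k+1}+S_k\le\xi_k\langle u_k-u,d_k\rangle-\langle u_{k+1}-u,d_{k+1}\rangle+\tfrac12\xi_k^2\|d_k\|^2+\tfrac12\|d_{k+1}\|^2 .$$
With $i=i_k$, define
$$B_k=\frac1{(i+1)(i+2)},\qquad b_k=\frac2{i(i+1)(i+2)},\qquad c_k=\frac{i-1}{(i+1)(i+2)(i+3)} .$$
Then $B_k+b_k=B_{k+1}=\omega_k$ and $B_k-b_k=c_{k+1}$. For $k>N$ we also have $b_k\xi_k=b_{k-1}$ and
$$\frac{\omega_k\xi_k^2}{c_k}=1+\frac3{(i-1)(i+3)}\le1+\frac3{i^2}.$$
Let $\Gamma_k=B_k\phi_k+b_{k-1}\langle u_k-u,d_k\rangle+\frac12c_k\|d_k\|^2$. Adding the two inequalities with weights $B_k$ and $b_k$ gives
$$\Gamma_{k+1}+\omega_kS_k\le\Gamma_k+\frac3{i_k^2}\cdot\frac12c_k\|d_k\|^2 .$$
For $N<l\le N+m$, sum this over $N\le k<l$ and choose $u=u_l$. Then $\Gamma_l=\frac12c_l\|d_l\|^2$, and $\Gamma_N\le C\mathcal E$ by (10). Since $\sum_{i>M}3/i^2\le1/2$,
$$\tfrac12c_l\|d_l\|^2+\tfrac14\sum_{N\le k<l}\omega_k\|v_k\|^2\le C\mathcal E+\tfrac14\max_kc_k\|d_k\|^2 .$$
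Maximizing over $l$ gives $\max_kc_k\|d_k\|^2\le C\mathcal E$. Hence
$$\|d_k\|\le Ci_k\sqrt{\mathcal E}\quad(N\le k\le N+m),\qquad\sum_{k\ge N}\omega_k\|v_k\|^2\le C\mathcal E.\tag{11}$$

*Second moment.* By (10) and (11), $\mathbb E_w\|v_k\|^2\le C\mathcal E/\Omega\le CQ$.

*Distances.* Strong convexity and (10) give $\|u_N-u^*\|\le Cm^2\sqrt{\mathcal E}$. By (11), $\sum_k\|d_k\|\le Cm^2\sqrt{\mathcal E}$. So $\lambda^2\|y_k-u^*\|^2\le C\mathcal E$ in the second phase. The first phase has total $w$-weight at most $2M^{-2}$. With (10), this gives $\lambda^2\mathbb E_w\|y_k-u^*\|^2\le C\mathcal E\le CQ/M$.

*Mean.* By Cauchy–Schwarz, $\|\sum_{k<N}\omega_kv_k\|^2\le C\mathcal E/M^3$. In the second phase $v_k=\xi_kd_k-d_{k+1}$, and summation by parts gives
$$\sum_{k\ge N}\omega_kv_k=-\sum_{N<k<N+m}\frac{d_k}{(i_k+1)(i_k+2)(i_k+3)}-\frac{d_{N+m}}{(M+1)(M+2)} .$$
By (11), this has norm at most $C\sqrt{\mathcal E}/M$. Dividing by $\Omega$ yields $\|\mathbb E_wv_k\|^2\le C\mathcal E\le CQ/M$. ∎

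### B.3 An Invariant Independent of the Depth

We begin with level $0$.

**Lemma B.2.** Let $M\ge6$. The call returned by $\mathrm{Prox}_0(y,a;\varpi)$ satisfies
$$D\le c\|r-a\|^2+824\,(Z+\delta^2\|g\|^2).$$

*Proof.* Let $x$ be the returned point. Set $H=m^2\Delta=\Delta/\delta$, $\ell=\|x-x^0\|$ and $\epsilon_t=\|\varpi^t-\nabla p(x)\|$.

Since $q=h-p$, the $t$-th subproblem is $(H-\Delta)$-strongly convex. Its gradient at $x$ has norm at most $s_t:=\|g\|+\epsilon_{t-1}+H\ell$. Its gradient at $x^t$ has norm at most $\Delta(\|x^t-x\|+\ell)$. As $\delta\le1/8$, strong convexity gives $\|x^t-x\|\le2s_t/H$.

The gradient of this subproblem at $x^t$ equals $\nabla h(x^t)+\varpi^{t-1}-\nabla p(x^t)+H(x^t-x^0)$. Therefore
$$\|\nabla h(x^t)\|\le\epsilon_{t-1}+\Delta\|x^t-x\|+(H+\Delta)(\|x^t-x\|+\ell)\le4s_t .$$
The oracle condition now gives
$$\epsilon_t\le\zeta+4\delta s_t+\Delta\|x^t-x\|\le6\delta\,\epsilon_{t-1}+\zeta+6\delta\|g\|+6\Delta\ell .$$
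We have $6\delta\le1/m\le1/2$ and $m^{-T}\le\delta/\kappa$. Also $\epsilon_0\le\kappa\chi+\Delta\|x-x^*\|\le\kappa(\chi+\|g\|)$. Hence
$$\epsilon_T\le\delta\chi+2\zeta+13\delta\|g\|+12\Delta\ell .$$

The last subproblem gives
$$\|o\|\le\|e\|+\epsilon_T+\Delta\ell\le\delta\chi+3\zeta+14\delta\|g\|+13\Delta\ell .$$
Moreover $\ell=\Lambda_0\|o-(r-a)\|$ and $13\Delta\Lambda_0\le c/2\le1/2$. It follows that
$$\|o\|\le c\|r-a\|+2\delta\chi+6\zeta+28\delta\|g\| .$$
For a single call, $D=\frac12\|o\|^2$. The claim follows by Cauchy–Schwarz, since $2^2+6^2+28^2=824$. ∎

The next lemma is the key step. Its constants are the same at every level.

**Lemma B.3.** There is an absolute integer $M\ge64^2$ such that, for every $j\geq0$, the sample returned by $\mathrm{Prox}_j(y,a;\varpi)$ satisfies
$$D+c\operatorname{Var}(g)\le c\|r-a\|^2+m^2\operatorname{Var}(e)+824\,(Z+\delta^2\mathbb E\|g\|^2).\tag{12}$$

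*Proof.* Lemma B.2 is the case $j=0$. Let $j\ge1$ and assume (12) at level $j-1$. A subscript $k$ refers to the sample of the $k$-th recursive call. The laws of total variance and covariance read
$$\operatorname{Var}(g)=\mathbb E_w\operatorname{Var}_k(g)+\operatorname{Var}_w(\bar g_k),\qquad\operatorname{Cov}(g,x)=\mathbb E_w\operatorname{Cov}_k(g,x)+\operatorname{Cov}_w(\bar g_k,\bar x_k),$$
and the first identity also holds for $e$.

Multiplying the objective, the errors and the guesses by a constant, and dividing the scales $\Lambda$ by it, leaves all points unchanged. Inequality (12) is homogeneous under this change. We may thus assume $\Lambda:=\Lambda_{j-1}=8$. Then $\lambda=1/(8m^2)$ and $u_{k+1}=y_k-v_k$, as in Lemma B.1.

*Step 1: absorbing the mean error.* Consider the completed run, with overall mean error $\bar e$, and let $n_k=\bar e_k-\bar e$. Define
$$\psi=h+\langle\bar e,\cdot\rangle,\qquad F(u)=\min_x\Big\{\psi(x)+\frac{\|x-u\|^2}{2\Lambda}\Big\},\qquad\Phi=F+\frac\lambda2\|\cdot-y\|^2 .$$
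The Moreau envelope $F$ is convex and $\frac18$-smooth. So $\Phi$ is $\lambda$-strongly convex and $\frac14$-smooth. It depends on the whole run, which is allowed because Lemma B.1 is a deterministic statement about sequences.

By (7), $\psi(x)\ge\psi(\bar x_k)+\langle r_k-n_k,x-\bar x_k\rangle-\operatorname{Cov}_k(g,x)$ for all $x$. Insert this in the definition of $F(u)$, and use $F(y_k)\le\psi(\bar x_k)+\|\bar x_k-y_k\|^2/(2\Lambda)$. We obtain
$$F(u)\ge F(y_k)+\langle r_k-n_k,u-y_k\rangle-\operatorname{Cov}_k(g,x)-\frac\Lambda2\|o_k-n_k\|^2 .$$
Add the quadratic term of $\Phi$, and use $\frac\lambda2\|u-y_k\|^2-\langle n_k,u-y_k\rangle\ge-4m^2\|n_k\|^2$. This proves (8) with
$$\epsilon_k=16\,(D_k+m^2\|n_k\|^2).$$
Lemma B.1 therefore applies, with
$$Q=\frac{\lambda^2\|u_0-u^*\|^2}M+16P,\qquad P=\mathbb E_wD_k+m^2\operatorname{Var}_w(\bar e_k).$$

*Step 2: bounding $Q$.* Since $\mathbb E_wv_k=r-\lambda(y-\mathbb E_wy_k)$ and $u_0=y-a/\lambda$,
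$$\lambda(u_0-u^*)=(r-a)-\mathbb E_wv_k+\lambda(\mathbb E_wy_k-u^*).$$
Hence $\lambda^2\|u_0-u^*\|^2\le3\|r-a\|^2+3C_1Q/M$. If $M^2\ge6C_1$, this gives
$$Q\le\frac6M\|r-a\|^2+32P.\tag{13}$$

*Step 3: bounding the new variance and defect.* The definitions of $v_k$ and $o_k$, together with $\Lambda_j=\Lambda+1/\lambda$, give
$$\bar g_k=v_k+\lambda(y-y_k)-\bar e_k,\qquad\frac{\bar x_k-y}{\Lambda_j}=\lambda(y_k-y)+\frac{o_k-v_k}{1+m^2}.$$
In particular, $o=\mathbb E_wv_k+\mathbb E_w(o_k-v_k)/(1+m^2)$. Now use Lemma B.1, $\|o_k\|^2\le2D_k$ and $P\le Q$. They yield
$$\operatorname{Var}_w(\bar g_k)\le CQ,\qquad\operatorname{Var}_w(\bar x_k/\Lambda_j)+\|o\|^2\le CQ/M .$$
By the law of total covariance and Cauchy–Schwarz,
$$\frac{\operatorname{Cov}(g,x)}{\Lambda_j}\le\frac{\mathbb E_wD_k}{1+m^2}+\frac{CQ}{\sqrt M}.$$
Recall that $c=M^{-1/2}$. For an absolute constant $C_2\ge1$, we have shown that
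$$D+c\operatorname{Var}_w(\bar g_k)+c\,\mathbb E_w\|v_k\|^2\le2cC_2Q .$$
Now fix an integer $M\ge(64C_2)^2$ with $M^2\ge6C_1$. By (13),
$$D+c\operatorname{Var}_w(\bar g_k)+c\,\mathbb E_w\|v_k\|^2\le c\|r-a\|^2+\mathbb E_wD_k+m^2\operatorname{Var}_w(\bar e_k).\tag{14}$$

*Step 4: closing the induction.* Average (12) over the recursive calls, where $r_k-a_k=v_k$:
$$\mathbb E_wD_k+c\,\mathbb E_w\operatorname{Var}_k(g)\le c\,\mathbb E_w\|v_k\|^2+m^2\mathbb E_w\operatorname{Var}_k(e)+824\,(Z+\delta^2\mathbb E\|g\|^2).$$
Add this to (14). The terms $\mathbb E_wD_k$ and $c\,\mathbb E_w\|v_k\|^2$ cancel, and the law of total variance gives (12). ∎

From now on $M$ is fixed. The numerical bounds below use $c\le1/64$ and $m\ge M^4$.

**Lemma B.4.** The sample returned by $\mathrm{Prox}_J(y,0;\varpi)$ satisfies, for all $u$,
$$h(u)\ge h(\bar x)+\langle\bar g,u-y\rangle+\frac\mu2\|u-\bar x\|^2+\Lambda_J\Big(\frac14\|\bar g\|^2-3m^2Z\Big).\tag{15}$$
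If $Z^+$ denotes the value of $Z$ for $\varpi^+$, then
$$\|\bar e\|^2\le2Z+7\delta^2\|\bar g\|^2,\qquad Z^+\le\frac Z4+2\zeta^2+28\delta^2\|\bar g\|^2.\tag{16}$$

*Proof.* The oracle condition gives $\mathbb E\|e\|^2\le\zeta^2+\delta^2\mathbb E\|g\|^2$. Also $c\|r\|^2\le2c\|\bar g\|^2+m^2\|\bar e\|^2$. So (12) with $a=0$ implies
$$D+c\operatorname{Var}(g)\le2c\|\bar g\|^2+2m^2Z+2m^{-2}\big(\|\bar g\|^2+\operatorname{Var}(g)\big).$$
Since $m^2\ge64/c$, the last variance can be absorbed on the left. We get
$$D+\frac c2\operatorname{Var}(g)\le3c\|\bar g\|^2+2m^2Z,\qquad\text{hence}\qquad\delta^2\mathbb E\|g\|^2\le7\delta^2\|\bar g\|^2+\frac Z{16}.$$
This proves the first part of (16).

Next, $\varpi^+=\bar e+\mathbb E\nabla p(x)$, so $\|\varpi^+-\nabla p(x^*)\|\le\|\bar e\|+\kappa\,\mathbb E\|g\|$. Thus $Z^+\le\zeta^2+\delta^2(2\zeta^2+4\mathbb E\|g\|^2)$, which gives the second part.

Finally, $y-\bar x=\Lambda_J(\bar g+\bar e-o)$. By Young's inequality,
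$$\frac{\langle\bar g,y-\bar x\rangle-\operatorname{Cov}(g,x)}{\Lambda_J}\ge\frac38\|\bar g\|^2-2\|\bar e\|^2-D\ge\frac14\|\bar g\|^2-3m^2Z .$$
Inserting this in (7) proves (15). ∎

### B.4 Proof of Theorem 4.1

**Contraction.** Let $V_k=h(x_k)-h^*+\frac\mu2\|z_k-x^*\|^2$, and let $Z_k$ be the value of $Z$ for $\varpi_k$. Add (15) at $u=x^*$ and at $u=x_k$, with weights $\tau$ and $1-\tau$. Since $\Lambda_J=12\tau^2/\mu$ and $\tau m^2\le1$,
$$h(x_{k+1})-h^*\le(1-\tau)(h(x_k)-h^*)+\tau\langle\bar g,z_k-x^*\rangle-\frac{\tau\mu}2\|x_{k+1}-x^*\|^2-\frac{3\tau^2}\mu\|\bar g\|^2+\frac{36\tau}\mu Z_k .$$
Expand the update of $z_k$. Young's inequality and $\tau\le1/2$ give
$$\frac\mu2\|z_{k+1}-x^*\|^2\le(1-\tau)\frac\mu2\|z_k-x^*\|^2+\frac{\tau\mu}2\|x_{k+1}-x^*\|^2-\tau\langle r,z_k-x^*\rangle+\frac{\tau^2}\mu\|r\|^2 .$$
Add these two inequalities, and use
$$-\langle\bar e,z_k-x^*\rangle\le\frac\mu4\|z_k-x^*\|^2+\frac{\|\bar e\|^2}\mu,\qquad\|r\|^2\le2\|\bar g\|^2+2\|\bar e\|^2 .$$
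With the first part of (16), we obtain
$$V_{k+1}\le\Big(1-\frac\tau2\Big)V_k+\frac\tau\mu\Big[(14\delta^2-\tau)\|\bar g\|^2+40Z_k\Big].$$
By maximality of $J$, $\tau\ge m^{-3}/2\ge2254\,\delta^2$. Set $\tilde V_k=V_k+80\tau Z_k/\mu$. The second part of (16) then gives
$$\tilde V_{k+1}\le\Big(1-\frac\tau2\Big)\tilde V_k+\frac{160\,\tau\zeta^2}\mu .$$

At initialization,
$$\chi^2\le\frac{2(\zeta^2+\alpha\|\nabla h(x_0)\|^2)}{\kappa^2}+2\mu^2\|x_0-x^*\|^2\le2\zeta^2+4\mu R,$$
so $\tilde V_0\le3R+2\zeta^2/\mu$. Consequently,
$$h(x_k)-h^*\le3R\Big(1-\frac\tau2\Big)^k+\frac{320\,\zeta^2}\mu .$$

**Number of oracle calls.** It suffices to run $\lceil\frac2\tau\log\frac{3R}\varepsilon\rceil$ iterations. Each uses $(T+1)\big((M+1)m\big)^J$ calls. Since $\tau\ge m^J\tau_0$, the total is
$$O\Big(\frac{(T+1)(M+1)^J}{\tau_0}\log\frac{3R}\varepsilon\Big).$$
The three factors are bounded as follows.

- $1/\tau_0=\max\{\sqrt{312\kappa/c},\,m^2\}=O(\sqrt\kappa)$, because $m\le\max\{M^4,\kappa^{1/4}\}$.
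- $m^J\le m^{-2}/\tau_0\le\sqrt\kappa$, so $J\le\frac12\log_m\kappa$.
- $T+1\le4+\log_m\kappa$.

The total is therefore $\sqrt\kappa\,e^{O(1+\log_m\kappa)}\log(3R/\varepsilon)$. Finally, $\log m\ge\frac18\log\min(\kappa,1/\alpha)$, so
$$\log_m\kappa\le8+\frac{8\log\kappa}{\log(1/\alpha)} .$$
This proves the theorem. ∎

## C Limitations

**Remaining gaps.** For non-quadratic functions and fixed $\alpha$, the bounds of Corollary 4.3 agree only in the limits $\alpha\to0$ and $\alpha\to1$. We also do not locate the exact threshold for the rate $O(\sqrt\kappa)$. We prove this rate for $\alpha\lesssim\kappa^{-s}$ with any fixed $s>0$, while Theorem 2.5 excludes it only when $\alpha\log^2\kappa\to\infty$.

**Practical use.** Our results concern worst-case complexity, and we report no experiments. The constants in Theorem 4.1 are very large, and $\alpha_0$ is very small. Algorithm 1 is simpler and covers all $\alpha<1$, but it stores every past iterate, and its constants degrade as $\beta$ approaches the upper end of its range.
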